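# Persuasion Gains from Peer Communication Can Require Long Messages

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sender wants to persuade a critical mass of $n$ receivers, each of whom sees the messages sent to him and to his neighbors in a network. If no receiver's neighborhood contains another's, she is known to do as well as under fully private communication. We ask how long her messages must be for this to hold. For every $\varepsilon>0$ and infinitely many $n$, we construct such a network on which messages of $c_\varepsilon n/\log n$ bits earn her at most $\varepsilon$ more than a public announcement, for every critical mass of at least $n/2$. The bound is tight up to a factor of order $\log\log n$: on every such network, $O(n\log\log n/\log n)$ bits attain the private value exactly, provided the critical mass lies between $n/2$ and $n-n/\log n$. Finally, links can replace bits. Every sufficiently large network of this kind can be extended so that $\lceil 3/\varepsilon\rceil$ bits come within $\varepsilon$ of the private value.

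**Keywords:** Bayesian Persuasion; Networks; Limited Communication; Secret Sharing

**JEL Classification:** C72, D72, D82, D83, D85

## 1 Introduction

A campaign can tailor its advertisements to individual voters, and a firm can send different reports to different clients. In both cases, each person receives one of a limited number of variants. If receivers face a binary choice and do not talk to each other, this limit is harmless, since a yes-or-no recommendation is all the sender needs.

**Information spillovers.** Kerman, Tenev, and Zabarnyi (2025), henceforth KTZ, let receivers see their neighbors' messages. They show that adding links can raise the sender's value to its private-persuasion level. Their main proofs add links until the network is *domination-free*, meaning that nobody sees every message that someone else sees. They then apply a result of Babichenko, Talgam-Cohen, Xu, and Zabarnyi (2021), under which the sender encrypts each recommendation and scatters the keys among the receiver's neighbors. This can be done with $n$ bits per message, that is, with $2^n$ possible messages. On a circle, however, KTZ need only two messages, and they point to this as an advantage over encryption.

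**Our focus.** These two constructions are far apart, which leads to our question: **Can the sender collect the gains from a domination-free network with short messages, and if not, how long must they be?**

**Our contribution in a nutshell.** We keep the assumptions of KTZ: the critical mass $k$ is at least $n/2$, and the prior is too low for the sender to win with certainty.

First, for infinitely many $n$ there are domination-free networks on which the sender needs $\Omega(n/\log n)$ bits merely to beat *public* persuasion by a fixed margin (Theorem 1). Thus an extension can raise her value from the lowest possible level to the highest, while almost none of the increase is available with fewer than $2^{\Omega(n/\log n)}$ messages.

Second, this is nearly the worst case. For $k\le n-n/\log n$, the private value is attained on every domination-free network with $O(n\log\log n/\log n)$ bits (Theorem 2). This improves on the $n$ bits of the known construction.

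Third, if the sender can add further links to a large domination-free network, then $\lceil3/\varepsilon\rceil$ bits bring her within $\varepsilon$ of the private value (Theorem 3).

**Applications.** A regulator may want to know how exposed an electorate or a market is to targeted persuasion. When messages are coarse, checking for information domination can overstate this exposure by almost the whole gap between private and public persuasion. Conversely, new links that appear to be of no use to the sender may be what allows her to manipulate the receivers with short messages.

### 1.1 An Illustrative Example

A firm faces six clients who sit around a table. Each sees all reports except that of the client opposite him, so the network is domination-free. The product is good with probability $1/3$, and a client buys if his posterior is at least $1/2$. Every report reads $0$ or $1$.

Suppose the firm needs four buyers. If the product is good, it sends a uniformly random vector with three ones. If it is bad, then with probability $3/4$ it sends a uniformly random vector with two or four ones, and otherwise it sends all zeros. Each of the $50$ nonzero vectors used has unconditional probability $1/60$. A client who sees two or three ones therefore has posterior $1/2$, and each of these vectors yields at least four buyers. The firm succeeds with probability $5/6$, which is the private value.

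Now suppose the firm needs five buyers. The private value is $11/15$, and longer reports attain it. Binary reports do not (Appendix A.1). So the size of the message space already matters with six receivers.

### 1.2 Related Literature

The public benchmark comes from Kamenica and Gentzkow (2011), and the private one from Arieli and Babichenko (2019) and Kerman, Herings, and Karos (2024). Babichenko et al. (2021) and Galperti and Perego (2025) use secret sharing to show that, with unrestricted messages, only the domination relation constrains the sender. The former also minimize the number of channels, but place no limit on what each channel carries. Kerman, Tenev, and Tsodikovich (2025) construct experiments that bound the value of a network from below. Haghtalab, Qiao, and Yang (2024) study leaks that occur after the sender commits. Zabarnyi (2026) gives algorithms for forest hierarchies and notes that the resulting schemes may use exponentially many signals. We know of no earlier lower bound on the number of messages needed in domination-free networks.

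Dughmi, Kempe, and Qiang (2016), Le Treust and Tomala (2019), and Gradwohl, Hahn, Hoefer, and Smorodinsky (2022) study persuasion with limited communication. In those papers the limit binds because there are many states, actions, or decision problems. Here there are two states and two actions, and long messages serve only to hide information from peers.

The closest technical antecedent is the $\Omega(n/\log n)$ bound of Csirmaz (1997) on share size in secret sharing. We borrow his device of a long increasing sequence of sets combined with logarithmically many keys. His theorem does not apply directly, because our sender chooses whom to inform, may induce arbitrary posteriors, and only has to beat the public value. Williamson (2026) recently raised the secret-sharing bound to $\Omega(n)$. Theorem 2 shows that a linear bound does not carry over to our problem, in which only $n$ sets of messages are ever observed.

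**Paper structure.** Section 2 describes the model and Section 3 develops three tools. Section 4 contains the main results, and Section 5 lists what remains open. Proofs are in the appendices.

## 2 Setup

**Communication.** The receivers are $N=[n]=\{1,\dots,n\}$, with $n\ge2$. The state is $\omega\in\{X,Y\}$, and $\lambda=\Pr(\omega=X)$ is the common prior. The sender commits to an *experiment* $\pi$, which assigns to each state a finitely supported distribution over *signals* $s=(s_1,\dots,s_n)$. We call $s_i$ the *message* of $i$ and write $s_A=(s_i)_{i\in A}$.

**Information spillovers.** In an undirected network $g$, let $N_i$ consist of $i$ and his neighbors. Receiver $i$ observes $s_{N_i}$. A receiver $j\ne i$ *dominates* $i$ if $N_i\subseteq N_j$, and $g$ is *domination-free* if there is no such pair. We write $g\subseteq g^+$ if $g^+$ contains all links of $g$.

**Preferences.** A receiver takes action $x$ if his posterior probability of $X$ is at least $1/2$, and action $y$ otherwise. The value $V_k^\pi(g)$ is the probability that at least $k$ receivers take $x$, and $V_k(g)=\sup_\pi V_k^\pi(g)$. We call $(k,\lambda)$ *admissible* if $n/2\le k\le n$ and $0<\lambda<k/(n+k)$, and we assume this throughout. By Proposition 1 of KTZ, the value lies between its public and private levels:
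$$V^p:=2\lambda\ \le\ V_k(g)\ \le\ V^n_k:=\lambda+\frac nk\lambda .$$

**Message length.** An experiment *uses $b$ bits* if every $s_i$ takes at most $2^b$ values. Let $V_k(g;b)$ be the supremum of $V_k^\pi(g)$ over such experiments. One bit suffices for $V^p$ on every network. Logarithms, entropy $H$, and mutual information $I$ are in base $2$.

## 3 Basic Results

Our positive results use messages that warn one group of receivers without anyone else noticing.

**Definition 1 (Alarm).** A *$b$-bit alarm* for $G\subseteq N$ is a pair of distributions $\nu_0,\nu_1$ on $(\{0,1\}^b)^N$ whose marginals on $N_i$ have disjoint supports for every $i\in G$ and coincide for every $i\notin G$.

**Lemma 1 (Alarms).** *Partition $N$ into groups that have alarms of $b_1,\dots,b_q$ bits. Let $Z$ be a random union of groups such that $|Z|\le n-k$ always and $\Pr(i\in Z)=\beta$ for every $i$. Then some experiment using $b_1+\dots+b_q$ bits has value at least $\lambda+\lambda/(1-\beta)$. If $\beta=1-k/n$, its value is $V_k^n$.*

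In a domination-free network, each singleton $\{i\}$ has a one-bit alarm. Let $\nu_\sigma$ be uniform on the bit vectors whose parity on $N_i$ is $\sigma$. Every other receiver misses a bit in $N_i$, so he sees uniform noise. Taking $Z$ to be a uniformly random set of size $n-k$ gives the known result that $V_k(g)=V_k(g;n)=V_k^n$.

Two more tools are needed for the negative result. The first says that receivers whose information is nearly nested are, taken together, about as hard to persuade as one receiver.

**Lemma 2 (Nested information).** *Let $i_1,\dots,i_h$ be receivers, and let $M_1\subseteq\dots\subseteq M_h\subseteq N$ satisfy $N_{i_r}\subseteq M_r$. Under any experiment,*
$$\Pr(\text{some } i_r \text{ takes } x)\le 2\lambda+\sum_{r=1}^h\sqrt{2\,I(\omega;s_{M_r}\mid s_{N_{i_r}})}.$$

The second is a mutual-information form of Csirmaz's argument. It says that a small set of keys cannot unlock new information at many successive steps.

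**Lemma 3 (Key budget).** *Let $E_1\subseteq F_1\subseteq E_2\subseteq F_2\subseteq\dots\subseteq E_L\subseteq F_L\subseteq N$ and $K_1,\dots,K_L\subseteq K\subseteq N$. Under any experiment,*
$$\sum_{\ell=1}^L I(\omega;s_{F_\ell\cup K_\ell}\mid s_{E_\ell\cup K_\ell})\le 1+H(s_K).$$

## 4 Persuasion Gains under Limited Message Length

### 4.1 Networks That Require Long Messages

**Theorem 1 (Long messages).** *For every $\varepsilon>0$ there is $c>0$ such that, for infinitely many $n$, some domination-free network $g$ on $n$ receivers satisfies*
$$V_k(g)=V_k^n\qquad\text{and}\qquad V_k\!\left(g;\frac{cn}{\log n}\right)\le V^p+\varepsilon$$
*for all admissible $(k,\lambda)$.*

For instance, take simple majority and $\lambda$ close to $1/3$. An unrestricted sender wins with probability close to $1$. A sender with $2^{cn/\log n}$ messages per receiver wins with probability at most $2/3+\varepsilon$.

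The network has a *core* containing two thirds of the receivers, ordered in a layered hierarchy. A superior sees everything his subordinates see, except for one message, which we call his *seal*. The seals keep superiors from dominating their subordinates. A further $O(\log n)$ *key* messages rule out domination between all other pairs in the core.

The argument then has two steps. First, the core splits into a constant number of long sequences along which, keys aside, the observed sets of messages increase. By Lemma 3, if the keys are short, a typical receiver would learn almost nothing about the state from his seal. He then effectively dominates his subordinates. Second, a random chain in the hierarchy meets any given winning coalition with probability close to $1$. Applying Lemma 2 to this chain bounds the value.

The difficulty is that the first step needs a hierarchy that respects a linear order, while the second needs one that mixes well. We reconcile the two in Appendix A.2, using the monotone expanders of Bourgain and Yehudayoff (2013).

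**Remark 1.** The proof limits only the $O(\log n)$ key messages. The bound holds even if all other messages are arbitrarily long.

### 4.2 A Nearly Matching Upper Bound

**Theorem 2 (Sublinear messages).** *There is an absolute constant $c'$ such that the following holds for all sufficiently large $n$. If $g$ is domination-free, $(k,\lambda)$ is admissible, and $k\le n-n/\log n$, then some experiment using $c'n\log\log n/\log n$ bits has value exactly $V_k^n$.*

For larger $k$ we have $V_k^n-V^p<1/\log n$, so one public bit is already nearly optimal.

The proof builds one alarm for a large group at much less than one bit per member. Each outsider misses part of what each member sees. Where these missing parts are spread over many messages, a short random linear code keeps the outsider uninformed. The exceptions are confined to a few messages per outsider, and we handle them separately.

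### 4.3 Extensions That Shorten Messages

An unrestricted sender has nothing to gain from extending a domination-free network. A restricted sender may gain a great deal.

**Theorem 3 (Links replace bits).** *Fix $\varepsilon>0$. For all sufficiently large $n$ and every domination-free $g$ on $n$ receivers, there is $g^+\supseteq g$ with $V_k(g^+;\lceil3/\varepsilon\rceil)\ge V_k^n-\varepsilon$ for all admissible $(k,\lambda)$.*

The conclusion also applies to every large network that has a domination-free extension, which is the situation KTZ study. Their gains can therefore be approximately collected with short messages, provided the sender chooses the extension. Combining Theorems 1 and 3 shows that the two kinds of sender can disagree almost completely about which links are valuable.

**Corollary 1 (Which links matter).** *For every $\varepsilon>0$ there is $c>0$ such that, for infinitely many $n$, there are networks $g^-\subseteq g\subseteq g^+$ with the following values, for all admissible $(k,\lambda)$ and all $\lceil3/\varepsilon\rceil\le b\le cn/\log n$.*

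| | $g^-$ | $g$ | $g^+$ |
|---|---|---|---|
| Unrestricted messages | $V^p$ | $V_k^n$ | $\ge V_k^n-\varepsilon$ |
| $b$ bits | $V^p$ | $\le V^p+\varepsilon$ | $\ge V_k^n-\varepsilon$ |

## 5 Conclusion

The absence of information domination guarantees the private value only if messages can be long. In the worst case the required length is nearly linear in the number of receivers, and a sender with shorter messages does little better than with a public announcement. Suitable additional links remove the need for long messages, at an arbitrarily small loss in large networks.

Our bounds leave a factor of order $\log\log n$ open. Moreover, the networks in Theorem 1 are dense and specially designed. It would be useful to know how the required length grows with the maximum degree in sparse networks.

## Appendix A: Additional Results

### A.1 Binary Messages in the Illustrative Example

**Proposition 1.** *In the network of Section 1.1 with $k=5$, no experiment using one bit has value $V_5^6$.*

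*Proof.* For every experiment,
$$5\Pr(\text{sender wins},Y)\le\sum_i\Pr(i\text{ takes }x,\,Y)\le\sum_i\Pr(i\text{ takes }x,\,X)\le6\lambda.$$
Value $V_5^6$ forces equality throughout. Hence everyone takes $x$ in state $X$, anyone who takes $x$ has posterior exactly $1/2$, and in state $Y$ either five receivers or none take $x$.

Let $\mathcal S\subseteq\{0,1\}^6$ be the set of signals sent in $X$. None of them is sent in $Y$. Call two signals adjacent if they differ in one coordinate, and let $e_v$ denote a unit vector. For $s\in\mathcal S$, the receiver who misses coordinate $v$ has posterior $1/2$, so $s+e_v$ is sent in $Y$. At a signal $s'$ sent in $Y$, this receiver takes $x$ if and only if $s'+e_v\in\mathcal S$. So every signal adjacent to $\mathcal S$ is adjacent to exactly five members of $\mathcal S$.

After relabeling messages, we may assume that $e_1$ is adjacent to $\mathcal S$ and $0\notin\mathcal S$. Then $e_1+e_v\in\mathcal S$ for all $v\ne1$. Thus every $e_v$ is adjacent to $\mathcal S$, and so all vectors of weight two lie in $\mathcal S$. Each vector of weight three is then adjacent to exactly one vector of weight four outside $\mathcal S$. This gives a family of quadruples in $[6]$ that covers each triple exactly once. The ten triples containing $1$ would then split into sets of three, which is impossible. ∎

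### A.2 A Hierarchy That Is Both Ordered and Mixing

We use the following theorem; see also Theorem 1 in Dujmović, Sidiropoulos, and Wood (2015).

**Fact (Bourgain and Yehudayoff, 2013).** *There are $d\in\mathbb N$ and $\alpha>0$ such that, for infinitely many $L$, there exist strictly increasing partial maps $\psi_1,\dots,\psi_d$ from $[L]$ to $[L]$ with $|\bigcup_a\psi_a(S)|\ge(1+\alpha)|S|$ whenever $|S|\le L/2$.*

In a set $P=[h]\times\Gamma\times[L]$, we say that $u=(r,\gamma,\ell)$ has *layer* $r$ and *position* $\ell$. For $\ell>1$ we write $u^-=(r,\gamma,\ell-1)$.

**Lemma 4 (Hierarchy).** *For every $\eta\in(0,1)$ there are integers $h,D$ and a finite set $\Gamma$ with the following property. For infinitely many $L$, the set $P=[h]\times\Gamma\times[L]$ has a strict partial order $\prec$ and subsets $A(u)\subseteq P$, $u\in P$, such that:*

*(a) every element has at most $D$ elements below it;*

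*(b) $u\in A(u)$, and $A(u^-)\subseteq A(u)\setminus\{u\}$ whenever $u^-$ exists;*

*(c) $u\prec v$ implies $v\in A(u)\subseteq A(v)$;*

*(d) there is a random chain $u_1\prec\dots\prec u_h$, with $u_r$ uniform on layer $r$, such that $\mathbb E\prod_r f(u_r)\le\eta$ for every $f:P\to[0,1]$ with average at most $3/4$.*

*Proof.* Choose $h\ge2$ with $(3/4)^h\le\eta/2$, and put $\zeta=\eta/(4h)$. Norms are spectral norms, and $J$ denotes the uniform stochastic matrix of the appropriate size.

*Step 1: mixing the positions.* For a partial map $\phi$, let $[\phi]$ be the $0$–$1$ matrix with ones at the entries $(\ell,\phi(\ell))$. Let $\phi^\circ$ be the identity on the complement of the domain of $\phi$. Summing over the $2d$ maps $\psi_a,\psi_a^{-1}$, set
$$Q=\frac1{4d}\sum_\phi\big([\phi]+[\phi^\circ]+[\mathrm{id}]\big).$$
This matrix is symmetric and stochastic. Its diagonal entries are at least $1/2$, so its eigenvalues are nonnegative. For $|S|\le L/2$, the entries leading from $S$ to its complement sum to at least $\alpha|S|/(4d)$. Cheeger's inequality (Sinclair and Jerrum, 1989) therefore bounds the second eigenvalue by $1-\frac12(\alpha/4d)^2$.

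Hence $\|Q^p-J\|\le\zeta$ for some $p$ independent of $L$. Expanding the power gives $Q^p=\theta\sum_{\phi\in\Phi}[\phi]$, where $\theta=(4d)^{-p}$ and $\Phi$ is a list of $(6d)^p$ strictly increasing partial maps. We treat different entries of the list as distinct.

*Step 2: recording the route.* Let $\Gamma=\mathbb F_2^m$. For each *label* $(r,\phi,e)\in[h-1]\times\Phi\times[m^2]$, choose an independent uniform vector $\gamma_{r,\phi,e}\in\Gamma$. Let $B_{r,\phi}$ be the transition matrix on $\Gamma$ that adds $\gamma_{r,\phi,e}$ for a uniform $e$. We require that:

1. $\|B_{r,\phi}-J\|\le\zeta':=\zeta/(\theta|\Phi|)$ for all $r,\phi$;
2. no nonempty set of at most $2h$ labels has vectors summing to zero.

As in Alon and Roichman (1994), random generators mix well. Indeed, the eigenvalue of $B_{r,\phi}$ at a nonconstant character is an average of $m^2$ independent uniform signs. By Hoeffding's inequality, requirement 1 fails with probability at most $2h|\Phi|2^m\exp(-m^2\zeta'^2/2)$. Requirement 2 fails with probability at most $(h|\Phi|m^2+1)^{2h}2^{-m}$. Both bounds tend to zero as $m$ grows. Fix $m$, independent of $L$, and vectors satisfying both requirements.

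*Step 3: the order.* Whenever $\phi(\ell)$ is defined, draw an arc
$$(r,\gamma,\ell)\to(r+1,\ \gamma+\gamma_{r,\phi,e},\ \phi(\ell)).$$
Let $u\prec v$ if a nonempty path of arcs leads from $u$ to $v$. In-degrees are at most $|\Phi|m^2$, which gives (a).

The matrix $T_r=\theta\sum_\phi B_{r,\phi}\otimes[\phi]$ is doubly stochastic and is supported on the arcs from layer $r$ to layer $r+1$. Moreover,
$$\|T_r-J\|\le\|T_r-J\otimes Q^p\|+\|Q^p-J\|\le2\zeta.$$
Draw $u_1$ uniformly and move according to $T_1,\dots,T_{h-1}$. We now use the expander-walk argument of Ajtai, Komlós, and Szemerédi (1987). Let $f_r$ be the diagonal matrix of the values of $f$ on layer $r$. With the inner product normalized so that $\langle\mathbf 1,\mathbf 1\rangle=1$,
$$\mathbb E\prod_rf(u_r)=\langle\mathbf 1,f_1T_1f_2\cdots T_{h-1}f_h\mathbf 1\rangle.$$
All factors have norm at most $1$, so replacing each $T_r$ by $J$ changes this quantity by at most $2h\zeta=\eta/2$ in total. After the replacement it equals the product of the layer averages of $f$. By the AM–GM inequality, this product is at most $(3/4)^h\le\eta/2$. This gives (d).

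*Step 4: the sets $A(u)$.* Write $u\rightsquigarrow v$ if $v$ can be reached from $u$ by a possibly empty sequence of arcs and moves $w^-\to w$. Define
$$A(u)=P\setminus\{w:\ w^-\text{ exists and }u\rightsquigarrow w^-\}.$$
By transitivity, $u\rightsquigarrow v$ implies $A(u)\subseteq A(v)$. Arcs raise the layer and moves raise the position, so $u\not\rightsquigarrow u^-$ and hence $u\in A(u)$. Also $u\notin A(u^-)$, because $u^-\rightsquigarrow u^-$. This proves (b).

For (c), it remains to rule out that $u\prec v$ and $u\rightsquigarrow v^-$ both hold. The two routes would cross the same layers and change the $\Gamma$-coordinate by the same amount. By requirement 2 they would use the same labels, and hence the same increasing maps. Moves only raise the position. By induction on the layer, the second route would be at a weakly higher position than the first in every layer. It therefore cannot end at $v^-$. ∎

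## Appendix B: Proofs

**Proof of Lemma 1.** Since $\beta n=\mathbb E|Z|\le n-k$, we have $\lambda/(1-\beta)\le\lambda n/k<1-\lambda$. Define a random set $Z'$ of warned receivers. In state $X$, let $Z'=\emptyset$. In state $Y$, draw $Z'$ from the distribution of $Z$ with probability $\lambda/((1-\lambda)(1-\beta))$, and otherwise let $Z'=N$.

Independently for each group, draw from its $\nu_1$ if the group lies in $Z'$ and from its $\nu_0$ if not. Send each receiver the concatenation of his components.

The observation of $i$ reveals whether $i\in Z'$. Its distribution given $(\omega,Z')$ depends on nothing else. Since $\Pr(i\notin Z',X)=\lambda=\Pr(i\notin Z',Y)$, every unwarned receiver takes $x$. So the sender wins in state $X$, and also on an event of probability $\lambda/(1-\beta)$ within state $Y$. ∎

**Proof of Lemma 2.** Let $\mathcal E_r$ be the event that $i_r$ takes $x$ and $i_1,\dots,i_{r-1}$ do not. It is determined by $s_{M_r}$. Put $p=\Pr(X\mid s_{N_{i_r}})$, $p'=\Pr(X\mid s_{M_r})$, and $\iota_r=I(\omega;s_{M_r}\mid s_{N_{i_r}})$.

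The number $\iota_r$ is the expected relative entropy of the belief $p'$ with respect to $p$. By the inequalities of Pinsker and Jensen, $\mathbb E|p'-p|\le\sqrt{\iota_r/2}$. As $p\ge1/2$ on $\mathcal E_r$,
$$\Pr(\mathcal E_r,X)=\mathbb E[p'\mathbf 1_{\mathcal E_r}]\ge\tfrac12\Pr(\mathcal E_r)-\sqrt{\iota_r/2}.$$
The events $\mathcal E_r$ are disjoint, so the left-hand sides sum to at most $\lambda$. Rearranging gives the claim. ∎

**Proof of Lemma 3.** By the chain rule, the $\ell$-th term is at most $I(\omega,s_{K_\ell};s_{F_\ell}\mid s_{E_\ell})$. This in turn is at most
$$I(\omega,s_K;s_{F_\ell}\mid s_{E_\ell})=H(\omega,s_K\mid s_{E_\ell})-H(\omega,s_K\mid s_{F_\ell}).$$
Since $F_\ell\subseteq E_{\ell+1}$, these differences sum to at most $H(\omega,s_K)\le1+H(s_K)$. ∎

**Proof of Theorem 1.** We may assume $\varepsilon<1$. Apply Lemma 4 with $\eta=\varepsilon/2$ and large $L$, and put $n=9|P|$. The core is $C=P\times[6]$, ordered by $(u,z)\prec(v,z')$ if and only if $u\prec v$. Write $i\preceq j$ if $i\prec j$ or $i=j$. With $D'=6D+2$, each set $\{i:i\preceq j\}$ has at most $D'-1$ elements.

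*Step 1: the keys.* We use the standard random construction of superimposed codes. Run $\lceil6D'\ln n\rceil$ independent trials. In each trial, mark every element of $C$ independently with probability $1/D'$. Let $K_j$ be the set of trials in which some $i\preceq j$ is marked. Then $i\preceq j$ implies $K_i\subseteq K_j$.

If $i\not\preceq j$, a given trial lies in $K_i\setminus K_j$ with probability at least $\frac1{D'}(1-\frac1{D'})^{D'-1}\ge\frac1{3D'}$. So $K_i\subseteq K_j$ has probability at most $n^{-2}$. As $|C|<n$, some realization satisfies
$$K_i\subseteq K_j\iff i\preceq j.\tag{1}$$
Fix it, and discard the trials that belong to every $K_j$. This preserves (1). The set $K$ of remaining trials has size $O_\varepsilon(\log n)$.

*Step 2: the network.* The receivers are the core $C$, the keys $K$, a seal $a_u$ for each $u\in P$, and a set $R$ of $2|P|-|K|$ others. Their total number is $n$. Call keys and seals *auxiliary*. The links are as follows.

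- The core is a clique, the auxiliary receivers form a clique, and $R$ is a circle.
- Each auxiliary receiver is linked to one partner in $R$, and these partners are distinct. This is possible because $|R|\ge|P|+|K|$ for large $L$.
- A core receiver $i=(u,z)$ is linked to the keys in $K_i$ and to the seals $a_w$ with $w\in A(u)\setminus\{u\}$.

*Step 3: there is no domination.* Only linked receivers can dominate each other, so there are five cases.

- *Distinct core receivers $i$ and $j=(v,z')$.* If $i\not\prec j$, then by (1) $i$ sees a key that $j$ does not. If $i\prec j$, then by (c) $i$ sees $a_v$, and $j$ does not.
- *A core receiver and an auxiliary one.* Only the latter sees a member of $R$. Only the former sees all of $C$, since every key lies outside some $K_j$ and $a_u$ is not linked to $(u,1)$.
- *Two auxiliary receivers.* They have different partners.
- *An auxiliary receiver and his partner.* Only the former sees other auxiliary receivers, and only the latter sees other members of $R$.
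- *Two neighbors in $R$.* Each has a neighbor on the circle whom the other does not see, since $|R|>3$.

Thus $g$ is domination-free, and $V_k(g)=V_k^n$ by Section 3.

*Step 4: a typical seal is uninformative.* Fix an experiment $\pi$. For $i=(u,z)\in C$, put
$$M_i=N_i\cup\{a_u\}=C\cup K_i\cup\{a_w:w\in A(u)\},\qquad \iota_i=I(\omega;s_{M_i}\mid s_{N_i}).$$
By (1) and (c), $i\prec j$ implies $M_i\subseteq M_j$.

Fix $r,\gamma,z$ and consider the receivers $j_\ell=((r,\gamma,\ell),z)$ for $\ell\in[L]$. By (b), the sets $E_\ell=N_{j_\ell}\setminus K$ and $F_\ell=M_{j_\ell}\setminus K$ are nested as Lemma 3 requires. Using the key sets $K_{j_\ell}$, that lemma gives $\sum_\ell\iota_{j_\ell}\le1+H(s_K)$. These sequences partition $C$, so
$$\frac1{|C|}\sum_{i\in C}\iota_i\le\frac{1+H(s_K)}L.\tag{2}$$

*Step 5: the value.* Independently of the state and the signal, draw the chain $u_1\prec\dots\prec u_h$ from (d) and independent uniform $z_1,\dots,z_h\in[6]$. Put $i_r=(u_r,z_r)$.

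Fix a signal at which the sender wins. Only $n/3$ receivers lie outside $C$, so at least $n/6=|C|/4$ core receivers take $x$. Apply (d) with $f(u)$ equal to the fraction of $z\in[6]$ for which $(u,z)$ takes $y$. It follows that, at this signal, some $i_r$ takes $x$ with probability at least $1-\eta$.

Now apply Lemma 2 to each realization of the chain, and then use Jensen's inequality and (2):
$$(1-\eta)V_k^\pi(g)\le2\lambda+\mathbb E\sum_{r=1}^h\sqrt{2\iota_{i_r}}\le2\lambda+h\sqrt{\frac{2(1+H(s_K))}L}.$$
If the key messages use $cn/\log n$ bits, then $H(s_K)\le c\,n|K|/\log n=c\cdot O_\varepsilon(n)$. Also $L=n/(9h|\Gamma|)$, where $h$ and $\Gamma$ depend only on $\varepsilon$. For small enough $c=c(\varepsilon)$ and large $L$, the last term is thus at most $\varepsilon/2$. Since $V_k^\pi(g)\le1$, we obtain $V_k^\pi(g)\le2\lambda+\eta+\varepsilon/2=V^p+\varepsilon$. ∎

**Proof of Theorem 2.** Put
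$$t=\left\lfloor\frac{\log n}{10\log\log n}\right\rfloor,\qquad w=\left\lceil\frac n{\log^2n}\right\rceil,\qquad a=\frac wt.$$
Steps 1–4 show that every group $G$ of size $w$ has an alarm of at most $3a$ bits. Step 1 is the usual linear form of secret sharing (see Gál, 2001). Step 3 adapts the scheme of Ito, Saito, and Nishizeki (1987). Counting conditions like (4) also appear in multi-user secret sharing (Khalesi, Mirmohseni, and Maddah-Ali, 2021).

*Step 1: linear alarms.* View a signal as a vector over $\mathbb F_2$, each coordinate of which belongs to the message of one receiver. We seek vectors $\xi_i$ for $i\in G$ and $\tau_j$ for $j\notin G$, where $\xi_i$ is supported on the messages of $N_i$, $\tau_j$ vanishes on the messages of $N_j$, and
$$\langle\xi_i,\tau_j\rangle=1\quad\text{for all }i\in G,\ j\notin G.\tag{3}$$
Given such vectors, let $\nu_\sigma$ be uniform on $\{s:\langle\xi_i,s\rangle=\sigma\text{ for all }i\in G\}$. Each $i\in G$ can compute $\sigma$. For $j\notin G$, adding $\tau_j$ is a bijection between the two sets that preserves $s_{N_j}$. In particular both sets are nonempty, and $(\nu_0,\nu_1)$ is an alarm.

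*Step 2: the exceptional messages.* For $j\notin G$, let $T_j$ maximize
$$|\{i\in G:N_i\setminus N_j\subseteq T\}|-a|T|$$
over $T\subseteq N\setminus N_j$. The empty set scores zero, because $g$ is domination-free. Hence $|T_j|\le w/a=t$. Put $O_j=N\setminus(N_j\cup T_j)$ and $G_j=\{i\in G:N_i\cap O_j\ne\emptyset\}$. Comparing $T_j$ with $T_j\cup U$ gives
$$|\{i\in G_j:N_i\cap O_j\subseteq U\}|\le a|U|\quad\text{for all }U\subseteq O_j.\tag{4}$$

*Step 3: the first block of coordinates.* Let $W$ be the set of receivers who lie in $T_j$ for more than $a$ indices $j$. Then $|W|\le nt/a\le\log^4n$. So $W$ has at most $(|W|+1)^t\le(\log n)^{5t}\le\sqrt n$ subsets of size at most $t$.

Give each $v\in W$ a coordinate $(v,T)$ for every such subset $T$ containing $v$. Give each $v\notin W$ a coordinate $(v,j)$ for every $j$ with $v\in T_j$. This takes at most $a+\sqrt n$ bits per message.

Let $\tau'_j$ have ones exactly at the coordinates $(v,T_j\cap W)$ for $v\in T_j\cap W$ and $(v,j)$ for $v\in T_j\setminus W$. Let $\xi'_i$ have ones exactly at the following coordinates.

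- For each $T\subseteq W$ of size at most $t$ that meets $N_i$, one coordinate $(v,T)$ with $v\in T\cap N_i$.
- For each $j$ such that $N_i$ meets $T_j$ but not $T_j\cap W$, one coordinate $(v,j)$ with $v\in T_j\cap N_i$.

These vectors have the required supports. If $N_i\cap T_j\ne\emptyset$, then $\xi'_i$ and $\tau'_j$ share exactly one nonzero coordinate, so $\langle\xi'_i,\tau'_j\rangle=1$.

*Step 4: the second block of coordinates.* Give every receiver $b_0=\lceil a+3\log n\rceil$ new coordinates. Independently for each $i\in G$, draw $\xi''_i$ uniformly among the vectors supported on the new coordinates of $N_i$. We claim that, with positive probability, for every $j\notin G$ the restrictions of $(\xi''_i)_{i\in G_j}$ to $O_j$ are linearly independent.

For nonempty $S\subseteq G_j$, the set $U=\bigcup_{i\in S}(N_i\cap O_j)$ is nonempty. The restrictions indexed by $S$ sum to zero with probability $2^{-b_0|U|}$. By (4), at most $2^{a|U|}$ sets $S$ give the same $U$. The total failure probability is therefore at most
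$$n\sum_{u\ge1}\big(n2^{a-b_0}\big)^u\le n\sum_{u\ge1}n^{-2u}<1.$$

Fix a successful draw. By linear independence, there is $\tau''_j$ supported on $O_j$ with
$$\langle\xi''_i,\tau''_j\rangle=1+\langle\xi'_i,\tau'_j\rangle\quad\text{for all }i\in G_j.$$
Put $\xi_i=(\xi'_i,\xi''_i)$ and $\tau_j=(\tau'_j,\tau''_j)$. Then (3) holds for $i\in G_j$. For $i\in G\setminus G_j$ we have $\emptyset\ne N_i\setminus N_j\subseteq T_j$. The first block then contributes $1$ and the second contributes $0$, so (3) holds again. The alarm uses at most $a+\sqrt n+b_0\le3a$ bits for large $n$.

*Step 5: choosing whom to warn.* Let $\beta=1-k/n\in[1/\log n,1/2]$. Choose an integer $n_0\in[w/\beta,\,w/\beta+w)$ such that $w$ divides $n-n_0$. Then $n_0=O(n/\log n)$. Partition $N$ into $n_0$ singletons and $q=(n-n_0)/w$ groups of size $w$.

Draw $m\in\{\lfloor\beta q\rfloor,\lceil\beta q\rceil\}$ with mean $\beta q$, and put
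$$m'=n-k-mw=\beta n_0+(\beta q-m)w.$$
Since $w\le\beta n_0$, the integer $m'$ lies in $[0,2\beta n_0]\subseteq[0,n_0]$. Its mean is $\beta n_0$. Let $Z$ consist of $m$ uniformly chosen large groups and $m'$ uniformly chosen singletons. Then $|Z|=n-k$, and each receiver lies in $Z$ with probability $\beta$. By Lemma 1, $V_k^n$ is attained with at most
$$3aq+n_0\le 3n/t+n_0=O(n\log\log n/\log n)$$
bits. ∎

**Proof of Theorem 3.** The sets $N\setminus N_i$ are nonempty and distinct. For every $S\subseteq N$, counting subsets and using concavity of the logarithm gives
$$\Big|\bigcup_{i\in S}(N\setminus N_i)\Big|\ge\log(|S|+1)\ge|S|\,\frac{\log n}n.$$
Let $m=\lceil n/\log n\rceil$. By Hall's theorem, applied with $m$ copies of each receiver, every $i$ can be assigned a non-neighbor so that nobody is assigned more than $m$ times. The resulting unlinked pairs cover $N$, and each receiver is in at most $m+1$ of them.

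Take a minimal subfamily of these pairs that still covers $N$. Each of its pairs has an endpoint in no other pair. It therefore partitions $N$ into stars, each with between $2$ and $m+2$ receivers.

Let $q=\lceil3/\varepsilon\rceil$. Place the stars one at a time into the currently smallest of $q$ groups. Group sizes then differ by at most $m+2$, so each group has at most $n/q+m+2$ members. Every receiver has a non-neighbor in his own group. Obtain $g^+$ by adding all links between different groups.

In $g^+$, each group $G$ has a one-bit alarm. Let $\nu_\sigma$ be uniform on the bit vectors whose parity on $N\setminus G$ is $\sigma$. Members of $G$ see all these bits. Everyone else misses one of them, namely that of a non-neighbor in his own group.

Let $Z$ be the union of $\lfloor(n-k)/(n/q+m+2)\rfloor$ uniformly chosen groups, so that $|Z|\le n-k$. Put $\beta_0=1-k/n\le1/2$ and $\delta=q(m+2)/n$. Each receiver lies in $Z$ with the same probability $\beta$, where
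$$\beta_0\ge\beta\ge\frac{\beta_0}{1+\delta}-\frac1q\ge\beta_0-\delta-\frac1q.$$
By Lemma 1 and $\lambda<1/2$,
$$V_k^n-V_k(g^+;q)\le\frac\lambda{1-\beta_0}-\frac\lambda{1-\beta}\le2\delta+\frac2q.$$
Since $\delta\to0$ as $n\to\infty$, this is at most $\varepsilon$ for large $n$. ∎

**Proof of Corollary 1.** Take $g$ from Theorem 1 and $g^+$ from Theorem 3. Let $g^-$ keep only the links inside the core. In $g^-$ all core receivers observe the same messages and act alike, and the sender cannot win without them. Lemma 2 with $h=1$ and $M_1=C$ gives $V_k(g^-)\le2\lambda$. One public bit attains this value. ∎

## References

Ajtai, M., J. Komlós, and E. Szemerédi (1987). Deterministic simulation in LOGSPACE. In *Proceedings of STOC*, 132–140.

Alon, N. and Y. Roichman (1994). Random Cayley graphs and expanders. *Random Structures & Algorithms* 5(2), 271–284.

Arieli, I. and Y. Babichenko (2019). Private Bayesian persuasion. *Journal of Economic Theory* 182, 185–217.

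Babichenko, Y., I. Talgam-Cohen, H. Xu, and K. Zabarnyi (2021). Multi-channel Bayesian persuasion. arXiv:2111.09789.

Bourgain, J. and A. Yehudayoff (2013). Expansion in $\mathrm{SL}_2(\mathbb R)$ and monotone expanders. *Geometric and Functional Analysis* 23(1), 1–41.

Csirmaz, L. (1997). The size of a share must be large. *Journal of Cryptology* 10(4), 223–231.

Dughmi, S., D. Kempe, and R. Qiang (2016). Persuasion with limited communication. In *Proceedings of EC*, 663–680.

Dujmović, V., A. Sidiropoulos, and D. R. Wood (2015). Layouts of expander graphs. arXiv:1501.05020.

Gál, A. (2001). A characterization of span program size and improved lower bounds for monotone span programs. *Computational Complexity* 10(4), 277–296.

Galperti, S. and J. Perego (2025). Games with information constraints: Seeds and spillovers. *Theoretical Economics* 20, 667–711.

Gradwohl, R., N. Hahn, M. Hoefer, and R. Smorodinsky (2022). Algorithms for persuasion with limited communication. *Mathematics of Operations Research* 47(3).

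Haghtalab, N., M. Qiao, and K. Yang (2024). Leakage-robust Bayesian persuasion. arXiv:2411.16624.

Ito, M., A. Saito, and T. Nishizeki (1987). Secret sharing scheme realizing general access structure. In *Proceedings of IEEE Globecom*, 99–102.

Kamenica, E. and M. Gentzkow (2011). Bayesian persuasion. *American Economic Review* 101(6), 2590–2615.

Kerman, T. T., P. J.-J. Herings, and D. Karos (2024). Persuading sincere and strategic voters. *Journal of Public Economic Theory* 26(1), e12671.

Kerman, T. T., A. P. Tenev, and Y. Tsodikovich (2025). Bayesian persuasion in networks: Divisibility and network irrelevance. SSRN 5131130.

Kerman, T. T., A. P. Tenev, and K. Zabarnyi (2025). Persuasion gains and losses from peer communication. arXiv:2509.09099.

Khalesi, A., M. Mirmohseni, and M. A. Maddah-Ali (2021). The capacity region of distributed multi-user secret sharing. *IEEE Journal on Selected Areas in Information Theory* 2(3).

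Le Treust, M. and T. Tomala (2019). Persuasion with limited communication capacity. *Journal of Economic Theory* 184, 104940.

Sinclair, A. and M. Jerrum (1989). Approximate counting, uniform generation and rapidly mixing Markov chains. *Information and Computation* 82(1), 93–133.

Williamson, C. (2026). Secret sharing at the Shannon ceiling. arXiv:2608.17047.

Zabarnyi, K. (2026). Designing information in a forest: Algorithmic aspects. arXiv:2611.16327.
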